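# Generalized tree cover: which edge costs allow a 2-approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized tree cover problem, we are given an edge-weighted graph $G=(V,E)$ and a set $D\subseteq E$, and we look for a cheapest tree containing an endnode of every edge of $D$. A factor 2 is known when $D=E$. For arbitrary $D$, the best factor obtainable from earlier work is 2.288 even when all costs are equal.

The first part of the paper gives a deterministic polynomial-time 2-approximation algorithm for all instances in which no edge of $D$ costs more than an edge outside $D$. These include the unweighted generalized problem and the weighted problem with $D=E$.

The second part shows, assuming the Unique Games Conjecture and $P\ne NP$, that neither the factor nor the condition on the cost values can be improved. If the edges of $D$ cost $\lambda>0$ and the other edges cost 1, the approximation threshold is exactly 2 for $\lambda\le 1$, and it is $2+\Theta(\lambda-1)$ for $1<\lambda\le 2$.

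## Introduction

Let $G=(V,E)$ be a connected simple graph with costs $c:E\to\mathbb Q_{\ge0}$, and let $D$ be a nonempty subset of $E$. A *tree cover of $D$* is a subgraph $T$ of $G$ such that

- (1) $T$ is a tree, possibly with a single vertex,
- (2) each edge of $D$ has an endnode in $T$.

The *generalized tree cover problem* asks for a tree cover of $D$ of minimum cost. We call this cost $\mathrm{opt}$.

The case $D=E$ is the tree cover problem of Arkin, Halldórsson and Hassin [1]. With unit costs it is the connected vertex cover problem, for which Savage [13] obtained a factor 2. With arbitrary costs, Könemann, Konjevod, Parekh and Sinha [9] obtained a factor 3, Nguyen [11] presented a factor 2 for metric costs, and Fujito [6] obtained a factor 2 for all costs. Under the Unique Games Conjecture, beating 2 by a constant is $NP$-hard already for vertex cover [8].

Less is known when $D\ne E$. Nguyen [11] presents a factor 3 for arbitrary costs, and quotes a factor 2.46 from [1] for unit costs. In the latter case one can contract the edges of a maximal matching of $D$ and connect them with a $\rho$-approximate Steiner tree, at total cost at most $(1+\rho)\mathrm{opt}+1$. The recent Steiner tree algorithm of Li, Zeng, Zhang and Zhang [10] gives $1+\rho=2.288$. Since the Steiner tree problem is APX-hard, progress on $\rho$ alone cannot bring this bound down to 2.

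We ask whether the edges that need not be covered really make the problem harder than vertex cover, and for which costs they do. We have not found this question in the literature. The answer depends only on whether an edge of $D$ is allowed to cost more than an edge outside $D$.

Let $V(D)$ be the set of endnodes of the edges of $D$. The *components of $D$* are the vertex sets of the connected components of $(V(D),D)$. We say that $D$ is *light* if every component $K$ has a spanning tree $T_K$, with all its edges in $D$, such that

- (a) $T_K$ is a minimum spanning tree of the subgraph of $G$ induced by $K$,
- (b) every edge leaving $K$ costs at least $\mu_K$, the largest cost of an edge of $T_K$.

If no edge of $D$ costs more than an edge of $E\setminus D$, then $D$ is light. It is also light if it contains a minimum spanning tree of $G$. In Section 1, we give a 2-approximation algorithm for light $D$. In Section 2, we show under the Unique Games Conjecture that a factor 2 is $NP$-hard to achieve as soon as the edges of $D$ may be more expensive than the others, by any fixed ratio.

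The difficulty in Section 1 is that covering each component separately already uses up the factor 2. Connecting the pieces by an approximate Steiner tree then adds $(\rho-1)\mu_K$ to the bound for every component $K$. We recover this amount in each component by leaving some decisions about the leaves of $T_K$ to the Steiner tree algorithm. The right decisions depend on the unknown optimum, but we can compute a short list of choices of which one is good.

Several ingredients come from earlier work. Trimming a minimum spanning tree and bounding the optimum through the sets formed by Kruskal's algorithm are ideas of Fujito [6]. The matching argument of Lemma 2 goes back to Savage [13]. Contraction followed by a Steiner tree computation is used in [1], and in [3] for connected vertex covers with prescribed vertices. We use the ellipsoid method to extract a short list in the manner of Carr and Vempala [4].

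We end with some notation. For $S\subseteq V$, $\delta(S)$ is the set of edges of $G$ with exactly one endnode in $S$. The total cost of a subgraph or edge set $F$ is $c(F)$. The subgraph of a tree $T$ induced by a vertex set $Z$ is $T[Z]$. The size of a smallest vertex cover of a graph $H$ is $\tau(H)$.

## 1 Covering a light set of edges

In this section $D$ is light, and the costs are scaled to be integers. For each component $K$, we take for $T_K$ any cheapest spanning tree of $K$ with edges in $D$. It satisfies (a) and (b). We use two known results.

- **Steiner trees** [2, 14]. A deterministic polynomial-time algorithm approximates the Steiner tree problem within $\ln4+\epsilon$ for any fixed $\epsilon>0$, and hence within $\frac75$.
- **Ellipsoid method** [7, Theorem 6.4.1]. A deterministic algorithm decides whether a polytope given by a separation oracle is empty. Its running time and number of oracle calls are polynomial in the dimension and in a given bound on the encoding length of each defining inequality.

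Fix a root $r\in V(D)$ and let $K_0$ be its component. The incidence vector on $V(D)$ of any tree cover containing $r$ lies in

$$P_r=\{y\in[0,1]^{V(D)} \mid y_r=1,\ \ y_u+y_v\ge1\text{ for all } uv\in D\}.$$

### 1.1 Clusters and plans

Let $K$ be a component and let $0\le t<\mu_K$. Deleting the edges of cost greater than $t$ splits $T_K$ into subtrees. We call their vertex sets the *clusters at level $t$*, and write $\mathcal C_t(K)$ for the family of these sets. By (a) and (b),

$$c_e>t\quad\text{for all } Q\in\mathcal C_t(K)\text{ and } e\in\delta(Q). \tag{1}$$

If $T_K[Z]$ is a tree, its number of edges of cost greater than $t$ is one less than the number of clusters meeting $Z$. Therefore

$$c(T_K[Z])=\int_0^{\mu_K}\big(|\{Q\in\mathcal C_t(K)\mid Q\cap Z\neq\emptyset\}|-1\big)\,dt. \tag{2}$$

A cluster is *large* if it has at least two vertices. For $y\in P_r$, we put $y_Q=1$ if $Q$ is large and $y_Q=y_v$ if $Q=\{v\}$, and we define

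$$f_K(y)=\int_0^{\mu_K}\sum_{Q\in\mathcal C_t(K)}y_Q\;dt .$$

A large cluster contains an edge of $D$. So when $y$ is the incidence vector of a tree cover, $y_Q$ indicates whether this tree meets $Q$.

For a leaf $\ell$ of $T_K$, let $c_\ell$ be the cost of the edge of $T_K$ at $\ell$. The set $\{\ell\}$ is a cluster exactly at the levels $t<c_\ell$. An *option* for $K$ is one of the following.

- $\mathrm{trim}(L)$, where $L$ is a set of leaves of $T_K$, no two of which are joined by an edge of $D$. Its *bags* are $K\setminus L$ and the sets $\{\ell\}$ for $\ell\in L$.
- $\mathrm{pair}(a,b)$, where $a$ and $b$ are leaves of $T_K$ with $ab\in D$. Its *bags* are $K\setminus\{a\}$ and $K\setminus\{b\}$. We put $d_K=\min\{c_a,c_b\}$.

Every bag induces a nonempty subtree of $T_K$. To an option we associate the affine functions

$$h_K(y)=\begin{cases}c(T_K[K\setminus L])+\frac75\sum_{\ell\in L}c_\ell y_\ell&\text{for }\mathrm{trim}(L),\\[2pt] c(T_K)-2d_K+\frac75d_K(y_a+y_b)&\text{for }\mathrm{pair}(a,b),\end{cases}$$

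$$g_K(y)=h_K(y)+\tfrac75\mu_K-2f_K(y).$$

A *plan* $\pi$ consists of one option for each component, the option for $K_0$ being a trim. Its *excess* is

$$g_\pi(y)=\tfrac35\mu_{K_0}+\sum_K g_K(y).$$

This is an affine function. Its coefficients and constant term are integer multiples of $\frac15$ and have polynomial encoding length.

### 1.2 Algorithm

The first procedure turns a plan into a tree cover.

**Procedure 1.** The tree of a plan

**Input:** a plan $\pi$.

**Output:** a tree $T_\pi$.

- (1) Build a graph $G_\pi$ whose nodes are the bags of $\pi$ and a bag $\{v\}$ for each $v\notin V(D)$. Join two disjoint bags if $G$ has an edge between them, at the least cost of such an edge.
- (2) For each component $K$ with a pair option, join its two bags by an edge of cost $d_K$ (this edge is already present if $|K|=2$). Add a node $z_K$, joined to both bags by edges of cost $d_K$.
- (3) Compute a $\frac75$-approximate Steiner tree $S$ in $G_\pi$. The terminals are the bags $K\setminus L$ of the trim options and the nodes $z_K$.
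- (4) Whenever $z_K$ has degree 2 in $S$, replace one of its edges by the edge between the two bags of $K$. Then delete all the nodes $z_K$. Call the resulting tree $S'$.
- (5) Root $S'$ at the terminal bag of $K_0$, and start with the subtree of $T_{K_0}$ induced by this bag. Process the other bags $B$ of $S'$ in breadth-first order.
  - If $B$ is disjoint from all earlier bags, add the edge of $G$ represented by its parent edge. If $B$ lies in a component $K$, also add $T_K[B]$.
  - Otherwise $B$ is the second bag of a pair, and exactly one leaf of the corresponding $T_K$ is missing. Add the edge of $T_K$ at this leaf.

Throughout step (5), we have a tree of $G$ whose vertex set is the union of the processed bags. At the end, the vertices missing from a component form a subset of $L$ for a trim, and number at most one for a pair. Hence $T_\pi$ is a tree cover of $D$.

The second procedure chooses an option suited to a given fractional point.

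**Procedure 2.** Choice of an option

**Input:** a component $K$ and a point $y\in P_r$.

**Output:** an option for $K$.

Let $L_0$ be the set of leaves $\ell$ of $T_K$ with $y_\ell<\frac12$. Let $a$ and $b$ be two distinct leaves with the smallest values, where $y_a\le y_b$.

- (1) If $y_v\ge\frac7{10}$ for some $v\in K$, return $\mathrm{trim}(L_0)$.
- (2) Otherwise, if $ab\notin D$, return $\mathrm{trim}(L_0\cup\{a,b\})$.
- (3) Otherwise return $\mathrm{pair}(a,b)$.

No edge of $D$ joins two vertices of $L_0$, and $L_0\cup\{a,b\}$ equals either $L_0$ or $\{a,b\}$. So the output is a valid option. Since $y_r=1$, the component $K_0$ receives a trim. Applying Procedure 2 to all components therefore gives a plan, which we call $\pi(y)$. Lemma 3 below shows that $g_{\pi(y)}(y)\le0$.

The algorithm is as follows.

**(1)** Choose an edge of $D$. Perform steps (2) and (3) with each of its endnodes as the root $r$.

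**(2)** Run the ellipsoid method on the polytope
$$\{y\in P_r\mid g_\pi(y)\ge\tfrac15\text{ for every plan }\pi\}.$$
Answer a query $y\notin P_r$ with a violated constraint of $P_r$. Answer a query $y\in P_r$ with the constraint of the plan $\pi(y)$, and add this plan to a list $\Pi_r$. If its excess is a constant function, stop the run at once.

**(3)** Compute $T_\pi$ for every $\pi\in\Pi_r$.

**(4)** Return the cheapest tree found.

### 1.3 Performance guarantee

**Lemma 1** *Let $T^*$ be a tree cover of $D$ containing $r$, and let $y^*\in P_r$ be its incidence vector. Then every plan $\pi$ satisfies*
$$c(T_\pi)\le 2c(T^*)+g_\pi(y^*).$$

**Proof:** We first compare $T_\pi$ with $S$. Step (4) of Procedure 1 gives $c(S')=c(S)-\sum_{\rm pair}d_K$. In step (5), a trim adds $c(T_K[K\setminus L])$ to the cost of $S'$.

A pair adds at most $c(T_K)-d_K$. This is clear if $|K|=2$ or if $S'$ contains only one of its bags. Otherwise we buy all of $T_K$, but we do not buy the parent edge of the second bag. That edge either joins the two bags or represents an edge of $\delta(K)$, so it costs at least $d_K$ by (b). Hence

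$$c(T_\pi)\le c(S)+\sum_{\rm trim}c(T_K[K\setminus L])+\sum_{\rm pair}\big(c(T_K)-2d_K\big). \tag{3}$$

Next we bound $c(S)$. Root $T^*$ at $r$. For each component $K$, let $v_K$ be a vertex of $T^*$ in $K$ of smallest depth, so that $v_{K_0}=r$. Let $F$ consist of the parent edges of the vertices $v_K$ with $K\ne K_0$, and of the parent edges of the vertices of $T^*$ outside $V(D)$. We select the following connected pieces of $G_\pi$.

- For each vertex $v$ of $T^*$ outside $V(D)$, take the node $\{v\}$.
- For $\mathrm{trim}(L)$, take the bag $K\setminus L$ and join to it the bags $\{\ell\}$ with $\ell\in L$ and $y^*_\ell=1$. This costs at most $\sum_{\ell\in L}c_\ell y_\ell^*$.
- For $\mathrm{pair}(a,b)$, take $z_K$. Join it to $K\setminus\{b\}$ if $y^*_a=1$, and to $K\setminus\{a\}$ if $y^*_b=1$. At least one of these holds because $ab\in D$. This costs $d_K(y_a^*+y_b^*)$.

The pieces contain all the terminals, and their bags contain all the vertices of $T^*$. Each piece other than that of $K_0$ is joined by an edge of $F$ to a piece whose smallest depth in $T^*$ is strictly smaller. So the pieces can be connected in $G_\pi$ at an additional cost of at most $c(F)$. Since $S$ is a $\frac75$-approximation, (3) gives

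$$c(T_\pi)\le\tfrac75c(F)+\sum_Kh_K(y^*). \tag{4}$$

For $K\neq K_0$, the parent edge of $v_K$ lies in $\delta(K)$. By (b),

$$c(F)\ge\sum_{K\ne K_0}\mu_K. \tag{5}$$

Now consider a cluster $Q\in\mathcal C_t(K)$ that meets $T^*$ and does not contain $v_K$. A vertex of smallest depth in $Q$ has its parent edge in $\delta(Q)$, and this edge costs more than $t$ by (1). Thus at least $\sum_{Q\in\mathcal C_t(K)}y^*_Q-1$ vertices of $K\setminus\{v_K\}$ have a parent edge of cost greater than $t$. None of these edges is in $F$. Integrating over $t$ and summing over $K$, we obtain

$$c(T^*)\ge c(F)+\sum_K\big(f_K(y^*)-\mu_K\big). \tag{6}$$

By (5) and (6),

$$\tfrac75c(F)=2c(F)-\tfrac35c(F)\le 2c(T^*)+\tfrac35\mu_{K_0}+\sum_K\big(\tfrac75\mu_K-2f_K(y^*)\big).$$

Substituting this in (4) proves the lemma. $\square$

**Lemma 2** *Let $R$ be a nonempty subtree of a tree $W$ with real node weights $s$. Suppose that $s_u+s_v\ge0$ for every edge $uv$ of $W$, and that $s_v\ge0$ for every leaf $v$ of $W$ outside $R$. Then the total weight $s(W)$ is at least $s(R)$.*

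**Proof:** Orient the edges outside $R$ away from $R$, and scan the nodes outside $R$ by increasing distance from $R$. Whenever a node is still unmatched and has a child, match it with one of its children. Each matched pair has nonnegative weight. The unmatched nodes outside $R$ are leaves, so they have nonnegative weight too. $\square$

**Lemma 3** *Let $y\in P_r$. The option returned by Procedure 2 satisfies $g_K(y)\le0$, and for $K=K_0$ it satisfies $g_{K_0}(y)\le-\frac35\mu_{K_0}$. Consequently $g_{\pi(y)}(y)\le0$.*

**Proof:** Let $L$ be the set of trimmed leaves, with $L=\emptyset$ for a pair. Define the *surplus* of a cluster $Q$ by

$$s_Q=\begin{cases}\frac35y_\ell&\text{if }Q=\{\ell\}\text{ with }\ell\in L,\\ 2y_Q-1&\text{otherwise.}\end{cases}$$

Let $W_t$ be the tree obtained from $T_K$ by contracting the clusters at level $t$, with the surpluses as node weights. The clusters disjoint from $K\setminus L$ are exactly the sets $\{\ell\}$ with $\ell\in L$ and $t<c_\ell$. Write $Y=y_a+y_b$. From (2) and the definition of $g_K$, we get

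$$g_K(y)=\int_0^{\mu_K}\big(\tfrac25-s(W_t)\big)\,dt\;-\;\begin{cases}0&\text{for a trim},\\ d_K\big(2-\frac75Y\big)&\text{for a pair}.\end{cases} \tag{7}$$

We check the hypotheses of Lemma 2 for $W_t$. A large cluster has surplus 1, and every surplus is at least $-1$. So the edge condition holds at large clusters. Two adjacent clusters $\{u\}$ and $\{v\}$ satisfy $uv\in D$, and hence $y_u+y_v\ge1$. If neither vertex is in $L$, their surpluses have a nonnegative sum. If $v\in L$, then $u\notin L$ and $y_v<\frac7{10}$, and the sum is

$$2y_u-1+\tfrac35y_v\ge1-\tfrac75y_v>0.$$

A leaf of $W_t$ is either a large cluster or a single leaf of $T_K$. In steps (1) and (2) of Procedure 2, all leaves of $T_K$ outside $L$ have value at least $\frac12$. In step (3) we have $y_b\ge\frac12$, because $ab\in D$, so the same holds for all leaves other than $a$. Thus all leaves of $W_t$ have nonnegative surplus, except possibly $\{a\}$ in step (3).

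*The option is returned in step (1).* Let $v$ maximize $y_v$ over $K$. Lemma 2, applied to the cluster of $v$, gives $s(W_t)\ge2y_v-1$ at every level. This is at least $\frac25$, and it equals 1 for $K_0$. Both claims follow from (7).

In the two other cases $K\neq K_0$, and all values in $K$ are below $\frac7{10}$. Let $R$ be the path from $a$ to $b$ in $T_K$, and let $\sigma$ be the sum of $2y_v-1$ over its inner vertices. The sum of $2y_v-1$ over a subpath with an even number of vertices is nonnegative, since such a subpath has a perfect matching in $D$. Therefore

$$\begin{aligned}&\sigma\ge0\ \text{ and }\ \sigma\ge2-2Y&&\text{if $R$ has an even number of vertices,}\\&\sigma\ge1-2y_a&&\text{if $R$ has an odd number of vertices.}\end{aligned} \tag{8}$$

*The option is returned in step (2).* If level $t$ has a large cluster, Lemma 2 applied to this cluster gives $s(W_t)\ge1$. Otherwise $W_t=T_K$, and Lemma 2 gives $s(W_t)\ge s(R)=\sigma+\frac35Y$. In the even case of (8),

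$$\sigma+\tfrac35Y\ge\tfrac3{10}(2-2Y)+\tfrac35Y=\tfrac35 .$$

In the odd case, using $Y\ge2y_a$,

$$\sigma+\tfrac35Y\ge1-\tfrac45y_a>\tfrac25 .$$

So $s(W_t)\ge\frac25$ at every level, and $g_K(y)\le0$.

*The option is returned in step (3).* Here $1\le Y<\frac75$ and $y_a>\frac3{10}$. In particular $2-\frac75Y>0$. We distribute the last term of (7) evenly over the levels $0\le t<d_K$.

If level $t$ has a large cluster, we apply Lemma 2 to this cluster, after raising the weight of $\{a\}$ by $\frac25$ if $\{a\}$ is a cluster. This gives $s(W_t)\ge1-\frac25>\frac25$.

Otherwise $W_t=T_K$ and $t<d_K$. Lemma 2 gives $s(W_t)\ge s(R)=\sigma+2Y-2$. By (8), this is at least $2Y-2$ in the even case and at least $2y_b-1$ in the odd case. Both numbers are at least $Y-1$. Hence

$$s(W_t)+\big(2-\tfrac75Y\big)\ge1-\tfrac25Y>\tfrac25 .$$

No level contributes positively to (7), so $g_K(y)\le0$. $\square$

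**Theorem 1** *If $D$ is light, the algorithm of Section 1.2 runs in polynomial time and returns a tree cover of $D$ of cost at most $2\,\mathrm{opt}$.*

**Proof:** By Lemma 3, every query in step (2) is answered with an inequality that it violates. The run therefore ends in polynomial time with the conclusion that the polytope is empty, and $\Pi_r$ has polynomial size. All the answers are also valid for

$$\{y\in P_r\mid g_\pi(y)\ge\tfrac15\text{ for every }\pi\in\Pi_r\}.$$

The same run thus shows that this polytope is empty too.

An optimal tree cover $T^*$ contains one of the two roots $r$ that we try. Its incidence vector $y^*$ lies in $P_r$, so some $\pi\in\Pi_r$ has $g_\pi(y^*)<\frac15$. As $g_\pi(y^*)$ is an integer multiple of $\frac15$, it is at most 0. Lemma 1 gives $c(T_\pi)\le2c(T^*)$. $\square$

**Corollary 1** *The generalized tree cover problem has a 2-approximation algorithm on the instances in which no edge of $D$ costs more than an edge outside $D$. In particular, this holds for unit costs and arbitrary $D$.*

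## 2 Covering edges that are more expensive than the others

We now show that the condition of Corollary 1 cannot be relaxed by any constant factor. We use two gap theorems for vertex cover, each given by a polynomial-time reduction from 3SAT.

- Assume the Unique Games Conjecture. For every $\epsilon>0$, given a graph $H$ and a number $h$, it is $NP$-hard to distinguish $\tau(H)\le h$ from $\tau(H)\ge(2-\epsilon)h$ [8].
- There is a constant $\gamma_0>0$ such that, given a graph $J$ of maximum degree 3 and a number $p$, it is $NP$-hard to distinguish $\tau(J)\le p$ from $\tau(J)\ge(1+\gamma_0)p$ [5].

A proof of the Unique Games Conjecture was recently announced [12]. We keep the conjecture as an explicit hypothesis.

**Theorem 2** *Assume the Unique Games Conjecture, and let $\gamma=2\gamma_0/7$. Let $\lambda>1$ be rational. On the instances in which the edges of $D$ cost $\lambda$ and the other edges cost 1, it is $NP$-hard to approximate generalized tree cover within any constant factor smaller than $2+\gamma\min\{\lambda-1,1\}$.*

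**Proof:** Apply both reductions to the same formula, obtaining $(H,h)$ and $(J,p)$. By taking disjoint copies of $H$, we may assume that $h\ge\lambda/\epsilon$. Let $m$ be the number of edges of $J$. Since $\tau(J)\ge m/3$, the formula is unsatisfiable if $p<m/3$, so we may assume that $p\ge m/3$. Put $k=\lceil1/(\lambda-1)\rceil$.

The graph $G$ has a vertex $o$ and, for each vertex $x$ of $H$, a *block* made of

- a *set vertex* $(x,v)$ for each vertex $v$ of $J$, joined to $o$,
- $k$ *element vertices* for each edge $uv$ of $J$, each joined to $(x,u)$ and $(x,v)$.

These edges cost 1 and are not in $D$. For each edge $xx'$ of $H$, we join every element vertex of block $x$ to every element vertex of block $x'$. These edges cost $\lambda$ and form $D$.

Suppose that the formula is satisfiable. Take minimum vertex covers $X$ of $H$ and $C$ of $J$. The vertex $o$, the set vertices in $X\times C$ and the element vertices of the blocks in $X$ are spanned by a tree of unit-cost edges. This tree covers $D$, so

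$$\mathrm{opt}\le h(km+p).$$

Suppose now that the formula is unsatisfiable, and let $T$ be a tree cover of $D$. Let $X$ be the set of those $x$ for which $T$ contains all the element vertices of block $x$. Then $X$ is a vertex cover of $H$, and $|X|\ge(2-\epsilon)h$.

Charge 1 to each set vertex of $T$. Charge 1 to each element vertex of $T$ that is adjacent in $G$ to a set vertex of $T$, and charge $\lambda$ to the other element vertices of $T$. If $T$ is rooted anywhere, each vertex other than the root has a parent edge costing at least its charge. So $c(T)$ is at least the total charge minus $\lambda$.

For $x\in X$, let $C_x=\{v\mid (x,v)\text{ is in }T\}$, and let $q_x$ be the number of edges of $J$ with no endnode in $C_x$. The charge of block $x$ is

$$|C_x|+km+(\lambda-1)kq_x\ \ge\ km+|C_x|+q_x\ \ge\ km+\tau(J).$$

Therefore

$$\mathrm{opt}\ge(2-\epsilon)h\big(km+(1+\gamma_0)p\big)-\lambda .$$

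Using $m\le3p$ and $h\ge\lambda/\epsilon$, the ratio between the two bounds on $\mathrm{opt}$ is at least

$$(2-\epsilon)\Big(1+\frac{\gamma_0}{3k+1}\Big)-\epsilon .$$

Since $3k+1\le7/\min\{\lambda-1,1\}$ and $\epsilon$ is arbitrarily small, the theorem follows. $\square$

We can now answer the question of the introduction. Let $\mathcal A$ and $\mathcal B$ be finite nonempty sets of positive rationals. We write $\mathrm{GTC}(\mathcal A,\mathcal B)$ for the generalized tree cover problem in which the costs on $D$ belong to $\mathcal A$ and the other costs belong to $\mathcal B$. Its *threshold* is the infimum of the constant factors achievable in polynomial time.

**Corollary 2** *Assume the Unique Games Conjecture and $P\neq NP$, and let $\lambda=\max\mathcal A/\min\mathcal B$. Then $\mathrm{GTC}(\mathcal A,\mathcal B)$ has a polynomial-time 2-approximation algorithm if and only if $\lambda\le1$. For $\lambda\le1$, the threshold is exactly 2. For $\lambda>1$, it lies between $2+\gamma\min\{\lambda-1,1\}$ and $2\lambda$. The upper bounds hold without the two assumptions.*

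**Proof:** Let $\lambda\le1$. Corollary 1 gives the factor 2. For the lower bound, add to a graph $H$ a vertex adjacent to all the others, take $D=E$, and give all edges the same cost from $\mathcal A$. A smallest tree cover through the new vertex has $\tau(H)$ edges. Any tree cover avoiding it has $|V(H)|-1\ge\tau(H)$ edges. By [8], no constant factor below 2 is possible.

Let $\lambda>1$. The lower bound is Theorem 2, with all costs multiplied by $\min\mathcal B$. For the upper bound, multiply the costs outside $D$ by $\lambda$. The new costs $c'$ satisfy the condition of Corollary 1, and $c\le c'\le\lambda c$. A 2-approximation for $c'$ is thus a $2\lambda$-approximation for $c$. $\square$

## 3 Open problems and discussion

For $1<\lambda\le2$, Corollary 2 determines the excess of the threshold over 2 only up to a constant factor. It would be interesting to find the exact rate at which it grows from $\lambda=1$.

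The ellipsoid method serves only to list the plans, and the Steiner trees can be computed by local search [14]. A direct construction of the list would therefore make the algorithm combinatorial, in the spirit of the question raised in [11].

Our results concern trees only. The analysis relies on the fact that a trimmed leaf can be reattached with a single edge, which is not true for a closed walk. We do not know whether generalized tour cover with unit costs has a 2-approximation algorithm.
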